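# THE MINIMUM PRINCIPLE AT WEAK SHARP MINIMA OF NONCONVEX FUNCTIONS OVER CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a differentiable function, not necessarily convex, has weak sharp minima with modulus $\alpha$ over a closed convex subset of $\mathbf R^n$, and that its gradient has norm at most $\kappa\alpha$ on the solution set. It is shown that the linearization at any one solution then bounds the distance from every feasible point to the solution set, with a constant depending only on $n$ and $\kappa$. For each fixed $n\ge3$, the best constant is $\exp(-\Theta(\kappa^{(n-1)/2}))$ as $\kappa\to\infty$. Under the same hypotheses, the minimum principle is sufficient at every solution, and the solution set is a disjoint union of exposed faces. It is also a set of weak sharp minima for a concave function. The subsets of a compact convex set that occur as weak sharp minima of $C^1$ functions are characterized. Finally, an example shows that the nonconvex case of a finite termination result of Burke and Ferris needs an additional hypothesis, and a corrected version is proved for compact feasible sets.

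**Key words.** weak sharp minima, minimum principle sufficiency, exposed faces, concave minimization, finite termination

**AMS subject classifications.** 90C26, 90C30, 52A20

## 1. Introduction

Let $S\subset\mathbf R^n$ be closed and convex and let $f\colon\mathbf R^n\to\mathbf R$. Following Burke and Ferris [3], we call a nonempty closed set $\bar S\subset S$ a set of *weak sharp minima* for $f$ over $S$, with modulus $\alpha>0$, if

$$f(y)\ge f(x)+\alpha\operatorname{dist}(y\mid\bar S)\qquad\text{for all }x\in\bar S,\ y\in S. \tag{1}$$

For differentiable $f$, the argument of [3, Thm. 2.2] turns (1) into

$$\langle\nabla f(x),y-x\rangle\ge\alpha\operatorname{dist}(y\mid\bar S), \tag{2}$$

provided that $x$ is a solution *nearest* to $y$. This paper asks what remains of (2) when $x$ is an arbitrary solution.

If $f$ is convex, nothing is lost, because the left side of (2) does not depend on $x\in\bar S$ [8]. This fact underlies two results of [3, §4]: the set $\bar S$ is an exposed face of $S$, and *minimum principle sufficiency* [6] holds. We take the latter to mean that every minimizer over $S$ of the linearization at a solution is itself a solution.

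For nonconvex $f$, the gradient varies along $\bar S$, and $\bar S$ may be curved or disconnected. The function $-\|x\|^2$ on a ball or a cube shows both possibilities. There is then no evident reason why the gradient at one solution should carry information about distant solutions. We prove that it does. If $\|\nabla f\|\le\kappa\alpha$ on $\bar S$, then

$$\langle\nabla f(x),y-x\rangle\ge c\,\alpha\operatorname{dist}(y\mid\bar S)\qquad\text{for all }x\in\bar S,\ y\in S, \tag{3}$$

where $c>0$ depends only on $n$ and $\kappa$. The set $S$ may be unbounded, $\nabla f$ need not be continuous, and no regularity of $\bar S$ is assumed. We also determine the cost of nonconvexity. Whereas $c=1$ serves for convex $f$, the best general constant has $\log(1/c)$ of exact order $\kappa^{(n-1)/2}$, for fixed $n\ge3$ and large $\kappa$.

The convex theory has been carried to normed spaces by Burke and Deng [2]. Marcotte and Zhu [11] relate weak sharpness to minimum principle sufficiency for variational inequalities, under a generalized monotonicity assumption that again makes the mapping constant on the solution set. Criteria for nonconvex weak sharp minima are given by Studniarski and Ward [16], Ng and Zheng [13], and Uderzo [17]; see [5] for recent work on unique sharp minima. Those criteria bound subgradients away from zero off $\bar S$, or compare derivatives at a point with the local geometry of $\bar S$. To our knowledge, neither (3) nor the facial structure that it implies has been obtained for general nonconvex $f$.

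In §2 we prove (3) and use it to describe the sets that can occur as weak sharp minima. The order of the best constant is found in §3. Polytopes and the spectraplex are treated in §4. The last section concerns finite termination, where the nonconvex case turns out to differ from the convex one.

The norm is Euclidean unless indicated otherwise, and $\mathbf B$ is its closed unit ball. We write $P(y\mid A)$ for the set of points of $A$ nearest to $y$, and $T(x\mid A)$, $N(x\mid A)$ for the tangent and normal cones used in [3]. For differentiable $f$, we put

$$E(x):=\arg\min\{\langle\nabla f(x),y\rangle: y\in S\}.$$

When nonempty, this is an exposed face of $S$, possibly $S$ itself. A vector $g$ is an *upper gradient* of $f$ at $x\in S$ if

$$\limsup_{t\downarrow0}\frac{f(x+t(y-x))-f(x)}{t}\le\langle g,y-x\rangle\qquad\text{for all }y\in S.$$

Gradients are upper gradients. So are supergradients of concave functions, and gradients of the active pieces in a minimum of differentiable functions.

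## 2. Geometry of the solution set

We work under the following hypothesis.

**(H)** Inequality (1) holds, $\kappa\ge1$, and at each $x\in\bar S$ the function $f$ has an upper gradient $g(x)$ with $\|g(x)\|\le\kappa\alpha$.

Some assumption beyond (1) is needed, since every nonempty closed subset of $S$ is a set of weak sharp minima for its own distance function. The first lemma adapts the first-order arguments of [3, Thm. 2.2].

LEMMA 2.1. *Assume* (H), *and let $x\in\bar S$ and $y\in S$. Then*

$$\langle g(x),y-x\rangle\ge\alpha\limsup_{t\downarrow0}\frac{\operatorname{dist}(x+t(y-x)\mid\bar S)}{t}\ge0. \tag{4}$$

*If $x\in P(y\mid\bar S)$, then $\langle g(x),y-x\rangle\ge\alpha\|y-x\|$.*

*Proof.* Apply (1) at $x+t(y-x)$, divide by $t$, and let $t\downarrow0$. If $x$ is nearest to $y$, it is also nearest to each point of $[x,y]$, so the quotient in (4) equals $\|y-x\|$. □

Now fix $x\in S$ and $y\in S\setminus\bar S$. For $0<t\le1$ define

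$$z(t):=x+t(y-x),\qquad \varphi(t):=\operatorname{dist}(z(t)\mid\bar S),\qquad R(t):=\varphi(t)/t.$$

If the distance function were concave on $S$, then $R$ would be nonincreasing. The next lemma shows that each substantial increase of $R$ requires a new direction from $\bar S$ to the segment.

LEMMA 2.2. *Assume* (H). *Let $\lambda>1$, let $J$ be a positive integer, and suppose that $R(s)\le\lambda^{-J}R(1)$ for some $s\in(0,1]$. Then there are $0<t_0<\dots<t_J\le1$ with*

$$R(t_i)=\lambda^{i-J}R(1). \tag{5}$$

*Choose $p_i\in P(z(t_i)\mid\bar S)$, and set $g_i:=g(p_i)$ and $v_i:=(z(t_i)-p_i)/\varphi(t_i)$. The unit vectors $v_i$ satisfy*

$$\langle g_i,v_i\rangle\ge\alpha,\qquad \langle g_i,v_j\rangle\le\lambda^{-1}\langle g_i,v_i\rangle\quad\text{for }i<j. \tag{6}$$

*Proof.* Since $R$ is continuous, we may take $t_i$ to be the first point of $[s,1]$ at which (5) holds. The first inequality in (6) comes from Lemma 2.1.

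By (4), the affine function $\ell_i(u):=\langle g_i,u-p_i\rangle$ is nonnegative on $S$. Let $i<j$. Because $z(t_i)=(1-t_i/t_j)x+(t_i/t_j)z(t_j)$ and $\ell_i(x)\ge0$, we have

$$\frac{\ell_i(z(t_j))}{t_j}\le\frac{\ell_i(z(t_i))}{t_i}=R(t_i)\langle g_i,v_i\rangle .$$

Because $\ell_i(p_j)\ge0$, we also have

$$\ell_i(z(t_j))=\ell_i(p_j)+\varphi(t_j)\langle g_i,v_j\rangle\ge\varphi(t_j)\langle g_i,v_j\rangle .$$

Hence $R(t_j)\langle g_i,v_j\rangle\le R(t_i)\langle g_i,v_i\rangle$. Together with (5), this gives (6). □

Our main inequality follows by counting directions.

THEOREM 2.3. *Assume* (H), *and let $c:=2^{-(1+4\kappa)^n}$. Then*

$$\operatorname{dist}(x+t(y-x)\mid\bar S)\ge c\,t\operatorname{dist}(y\mid\bar S)\qquad\text{for all }x,y\in S,\ t\in[0,1], \tag{7}$$

*and*

$$\langle g(x),y-x\rangle\ge c\,\alpha\operatorname{dist}(y\mid\bar S)\qquad\text{for all }x\in\bar S,\ y\in S. \tag{8}$$

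*Proof.* Suppose that (7) fails. Then $y\notin\bar S$, and Lemma 2.2 applies with $\lambda=2$ and $J=\lfloor(1+4\kappa)^n\rfloor$. For $i<j$, (6) gives

$$\kappa\alpha\|v_i-v_j\|\ge\langle g_i,v_i-v_j\rangle\ge\alpha/2 .$$

The open balls of radius $1/(4\kappa)$ about $v_0,\dots,v_J$ are therefore disjoint, and they lie in $(1+1/(4\kappa))\mathbf B$. Comparing volumes yields $J+1\le(1+4\kappa)^n$, a contradiction. Thus (7) holds, and (8) follows from (7) and (4). □

*Remark.* If $x\in\bar S$, all the points $p_i$ lie within distance $2\|y-x\|$ of $x$. To obtain (8) for a given pair $x,y$, the bound on $g$ is needed only on that part of $\bar S$.

We can now remove the convexity of $f$ from the results of [3] on exposed faces and minimum principle sufficiency.

COROLLARY 2.4. *Suppose that* (1) *holds, $f$ is differentiable, and $\nabla f$ is bounded on bounded subsets of $\bar S$. Then $E(x)\subset\bar S$ for every $x\in\bar S$. Any two of these sets are equal or disjoint, so they partition $\bar S$ into exposed faces of $S$.*

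*Proof.* By (4), $x\in E(x)$. If $y\in E(x)$, then $\langle\nabla f(x),y-x\rangle=0$, so (8) and the remark give $y\in\bar S$.

Let $x'\in E(x)$. Since $f$ is constant on the convex set $E(x)$, the vector $\nabla f(x')$ is orthogonal to $E(x)-x'$. Hence $E(x)\subset E(x')$. In particular $x\in E(x')$, and the same argument gives the reverse inclusion. □

We next ask which sets occur. An *exposing field* for a nonempty closed set $Z\subset S$ is a mapping $g\colon Z\to\mathbf R^n$ such that

$$\langle g(x),y-x\rangle\ge\operatorname{dist}(y\mid Z)\qquad\text{for all }x\in Z,\ y\in S. \tag{9}$$

THEOREM 2.5. *Let $Z\subset S$ be nonempty and closed. The following are equivalent:*

1. *$Z$ is a set of weak sharp minima over $S$ for some function that has a bounded family of upper gradients on $Z$, one at each point.*
2. *Inequality* (7) *holds with $\bar S=Z$ for some $c>0$.*
3. *$Z$ has a bounded exposing field.*
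4. *$Z$ is a set of weak sharp minima over $S$ for some concave Lipschitz function on $\mathbf R^n$.*

*Proof.* [1 ⟹ 2]. This is Theorem 2.3.

[2 ⟹ 3]. Write $\delta:=\operatorname{dist}(\cdot\mid Z)$, and let $\hat\delta$ be its least concave majorant on $S$. By [15, Cor. 17.1.5], $\hat\delta(y)$ is the supremum of $\sum\lambda_i\delta(y_i)$ over the representations $y=\sum\lambda_iy_i$ as a convex combination of $n+1$ points of $S$. By (7), each term satisfies $c\lambda_i\delta(y_i)\le\delta(y)$. So $\delta\le\hat\delta\le C\delta$, where $C:=(n+1)/c$.

Fix $x\in Z$. The hypograph of $\hat\delta$ does not meet the open convex set $\{(y,r):r>C\|y-x\|\}$. Separating these sets gives an affine function $\ell$ with $\ell\ge\hat\delta$ on $S$ and $\ell\le C\|\cdot-x\|$ on $\mathbf R^n$. Then $\ell(x)=0$, so $g(x):=\nabla\ell$ has norm at most $C$ and satisfies (9).

[3 ⟹ 4]. Put $G(y):=\inf_{x\in Z}\langle g(x),y-x\rangle$. This function vanishes on $Z$ and dominates $\operatorname{dist}(\cdot\mid Z)$ on $S$. It is an infimum of uniformly Lipschitz affine functions and is finite at some point. Hence it is concave and Lipschitz on $\mathbf R^n$.

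[4 ⟹ 1]. Use supergradients. □

*Remark.* A function that vanishes on $Z$ and has $Z$ as a set of weak sharp minima over $S$ is an exact penalty for the constraint $y\in Z$, for every Lipschitz objective [4, Prop. 2.4.3]. Concave penalties of this kind are classical in integer and d.c. programming [7], [14]. Theorem 2.5 shows that a differentiable penalty of this kind, with gradient bounded on $Z$, can always be replaced by a concave one. The replacement cannot always be taken to be $C^1$; see Example 5.2.

For continuously differentiable functions on compact sets, (3) has a converse.

THEOREM 2.6. *Let $S$ be compact and convex.*

(a) *The solution set $\bar S$ of a $C^1$ function $f$ over $S$ is a set of weak sharp minima if and only if a positive multiple of $\nabla f$ is an exposing field for $\bar S$.*

(b) *A nonempty closed set $Z\subset S$ is a set of weak sharp minima over $S$ for some $C^1$ function if and only if it has a continuous exposing field.*

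*Proof.* Necessity in both parts follows from (8). For sufficiency we use the following observation. Let $f_0\in C^1$ vanish on $Z$, and suppose that $\nabla f_0$ is an exposing field for $Z$. Expand $f_0$ about a point of $P(y\mid Z)$. Since $\nabla f_0$ is uniformly continuous on $S$, there is an $\varepsilon>0$ such that $f_0(y)\ge\frac12\operatorname{dist}(y\mid Z)$ for all $y\in S$ within distance $\varepsilon$ of $Z$.

(a) Apply the observation to a multiple of $f-\min_Sf$. On the rest of $S$, this function is bounded away from zero and the distance to $\bar S$ is bounded. Hence (1) holds.

(b) Let $g$ be a continuous exposing field. For $x,x'\in Z$, two applications of (9) give

$$0\le\langle g(x),x'-x\rangle\le\langle g(x)-g(x'),x'-x\rangle .$$

Thus $\langle g(x),x'-x\rangle=o(\|x'-x\|)$ uniformly on $Z$. This and the continuity of $g$ are the hypotheses of Whitney's extension theorem [18] for the data $(0,g)$. That theorem provides $f_0\in C^1(\mathbf R^n)$ with $f_0=0$ and $\nabla f_0=g$ on $Z$.

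Let $\chi\ge0$ be a smooth function that vanishes on $Z$ and equals $1$ at distance $\varepsilon$ or more from $Z$. Then $f_0+M\chi$ satisfies (1) with $\bar S=Z$ for large $M$. □

## 3. The best constant

The constant in Theorem 2.3 is exponentially small in a power of $\kappa$. We now show that this is unavoidable when $n\ge3$, and we find the correct power. In this section, $C$ denotes positive constants that depend only on the dimension.

THEOREM 3.1. *For each $n\ge3$ there are positive numbers $A_n$, $B_n$, and $\kappa_n$ with the following properties.*

(a) *Under* (H), *inequalities* (7) *and* (8) *hold with $c=\exp(-B_n\kappa^{(n-1)/2})$.*

(b) *For every $\kappa\ge\kappa_n$ there are a compact convex set $S\subset\mathbf R^n$, a $C^\infty$ function $f$ satisfying* (H) *with $g=\nabla f$, and points $x\in\bar S$ and $y\in S\setminus\bar S$ such that*

$$\langle\nabla f(x),y-x\rangle\le\exp(-A_n\kappa^{(n-1)/2})\,\alpha\operatorname{dist}(y\mid\bar S). \tag{10}$$

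### 3.1. An improved count

Relation (6) separates each direction from the convex hull of all later ones. We exploit this by a volume argument in the spirit of polytope approximation [1] and of length bounds for descent curves [10].

LEMMA 3.2. *Let $m\ge1$, $0<\varepsilon\le1$, and $u_1,\dots,u_J\in[-1,1]^m$. Suppose that for each $i<J$ there is a $\nu_i\in\mathbf B$ with $\langle\nu_i,u_i-u_j\rangle\ge\varepsilon$ for all $j>i$. Then $J\le C\varepsilon^{-(m+1)/2}$.*

*Proof.* We may normalize each $\nu_i$ to unit length. Let $\nu_J$ be any unit vector. The cap

$$\{u\in u_i+\mathbf B:\langle\nu_i,u-u_i\rangle>1-\varepsilon\}$$

misses $u_j+\mathbf B$ for every $j>i$. The $J$ caps are therefore disjoint subsets of $[-2,2]^m$. Each has at least the volume of a cone of height $\varepsilon$ over an $(m-1)$-dimensional ball of radius $\sqrt\varepsilon$. □

*Proof of Theorem* 3.1(a). By (4), it suffices to prove (7). Let $y\notin\bar S$ and $d:=y-x$. If $\varphi(1)>2\|d\|$, then $\varphi(t)\ge\varphi(1)/2$ for all $t$, and (7) holds with $c=1/2$. So assume that $\varphi(1)\le2\|d\|$. It is enough to show that $J\le C\kappa^{(n-1)/2}$ whenever Lemma 2.2 applies with $\lambda=16$.

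We first show that most $g_i$ are nearly orthogonal to $d$. The functions $\ell_i$ from Lemma 2.2 satisfy $\ell_i(x)\ge0$, $\ell_i(y)\ge0$, and $\ell_i(z(t_i))\le\kappa\alpha\varphi(t_i)$. For $i<J$, it follows that

$$-\frac{\kappa\alpha\varphi(t_i)}{1-t_i}\le\langle g_i,d\rangle\le\kappa\alpha R(t_i).$$

Here $\varphi(t_i)\le R(t_i)=16^{i-J}\varphi(1)$, and so $(1-t_i)\|d\|\ge\varphi(1)-\varphi(t_i)\ge\varphi(1)/2$. With $e:=d/\|d\|$, we obtain

$$|\langle g_i,e\rangle|\le2\kappa\alpha\,16^{i-J}.$$

The right side is at most $\alpha/16$ for $i$ in $I:=\{i\ge0:J-i\ge\log_{16}(32\kappa)\}$.

For $i\in I$, let $\beta_i:=\langle g_i,v_i\rangle\ge\alpha$, and let $w_i$ be the orthogonal projection of $v_i$ onto $e^\perp$. By (6),

$$\langle g_i,w_i\rangle\ge\tfrac{15}{16}\beta_i,\qquad\langle g_i,w_j\rangle\le\tfrac18\beta_i\quad\text{for }i<j\text{ in }I. \tag{11}$$

Identify $e^\perp$ isometrically with $\mathbf R^{n-1}$, and put $\mu_i:=\|w_i\|_\infty$. By (11), $1/(2\kappa\sqrt n)\le\mu_i\le1$. The point $u_i:=w_i/\mu_i$ lies on a facet of $[-1,1]^{n-1}$. Sort the indices of $I$ into classes according to a choice of this facet and to the integer $l\ge0$ with $2^{-l-1}<\mu_i\le2^{-l}$. If $i<j$ belong to one class, then (11) gives

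$$\langle g_i,u_i-u_j\rangle\ge2^l\left(\tfrac{15}{16}-\tfrac14\right)\beta_i\ge2^{l-1}\alpha .$$

Apply Lemma 3.2 in the facet, with $m=n-2$ and $\varepsilon=\min\{1,2^{l-1}/\kappa\}$. For $\nu_i$ take the component of $g_i/(\kappa\alpha)$ parallel to the facet. Summing over the classes, we find

$$|I|\le C\sum_{0\le l\le\log_2(2\kappa\sqrt n)}\left(1+(2^{1-l}\kappa)^{(n-1)/2}\right)\le C\kappa^{(n-1)/2}.$$

Since $J\le|I|+\log_{16}(32\kappa)$, the proof is complete. □

### 3.2. A matching example

The solution set will be a curve whose slope grows geometrically while its direction turns. The next lemma supplies the successive slopes $b_j$ and the vectors $h_k$ from which the gradient is built.

LEMMA 3.3. *Let $n\ge3$ and $q\ge2$ be integers. There are an integer $J\ge q^{n-1}$ and vectors $b_0,\dots,b_J,h_2,\dots,h_J\in\mathbf R^{n-1}$ with the following properties. The first coordinate of $b_j$ is $(3/2)^j$, and $\|b_j\|\le C(3/2)^j$. For $2\le k\le J$, we have $\|h_k\|\le Cq^2$, and $\langle h_k,u\rangle>\|u\|$ whenever $u$ is one of*

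$$b_k,\qquad b_{k-2}-b_{k-1},\qquad b_{k-1}-b_k,\qquad b_k-b_j\quad(j>k). \tag{12}$$

*Proof.* Consider the grid $\{0,\dots,q-1\}^{n-3}\times\{0,\dots,q^2-1\}$, and call its last coordinate vertical. There is a path of unit steps that visits each grid point once and never descends: sweep the lowest layer, step up, sweep the next layer in reverse order, and continue. (For $n=3$ each layer is a point.) Magnify this path by the factor $8$, and divide each of its edges into eight unit steps. This gives integer points $\xi_j=(w_j,\eta_j)$, $0\le j\le J$, where $J=8(q^{n-1}-1)\ge q^{n-1}$.

Fix $k\ge2$. The steps $\xi_{k-1}-\xi_{k-2}$ and $e:=\xi_k-\xi_{k-1}$ are equal or orthogonal. Let $\sigma$ be the sum of the distinct horizontal vectors among them, so that $\|\sigma\|\le\sqrt2$. For $\xi=\xi_{k-1}+(\Delta w,\Delta\eta)$ define

$$H_k(\xi):=20-18\Delta\eta-15\langle\sigma,\Delta w\rangle-3\|\Delta w\|^2 .$$

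We claim that

$$H_k(\xi_{k-2})\ge32,\quad H_k(\xi_{k-1})=20,\quad H_k(\xi_k)=2,\quad H_k(\xi_j)\le-1\ \text{ for }j>k. \tag{13}$$

The first three assertions follow by substitution. Suppose that the last fails for some $j>k$. Since $H_k(\xi_j)$ is an integer, it is then nonnegative. As $\Delta\eta\ge0$, this forces $\|\Delta w\|<8$ and $\Delta\eta\le3$.

Disjoint edges of the magnified grid are at distance at least $8$ in the maximum norm. Hence $\xi_j$ lies on the edge containing $[\xi_{k-1},\xi_k]$ or on the next edge of the path. We may therefore write

$$\xi_j=\xi_{k-1}+ae+a'e',\qquad 1\le a<8,\quad a'\ge0,\quad a+a'\ge2,$$

with integers $a,a'$. If $a'>0$, then $e'$ is a step of the path orthogonal to $e$.

The value $H_k(\xi_{k-1}+ae)$ is $20-15a-3a^2$ or $20-18a$. It equals $2$ for $a=1$ and is at most $-16$ for $a\ge2$. If $a'>0$, the path turns at $\xi_{k-1}+ae$. Since $a<8$, it does not turn at $\xi_{k-1}$, and so $\sigma$ is orthogonal to $e'$. The term $a'e'$ then lowers $H_k$ by at least $3$. In every case $H_k(\xi_j)\le-1$, a contradiction. This proves (13).

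Now set

$$u_j:=\left(1,\ \frac{w_j}{q},\ \frac{\|w_j\|^2+6\eta_j}{q^2}\right)\in\mathbf R^{n-1},\qquad b_j:=(3/2)^ju_j .$$

Then $\|u_j\|\le C$. Expanding $H_k$ shows that $H_k(\xi_j)=\langle\tilde h_k,u_j\rangle$ for all $j$, where $\|\tilde h_k\|\le Cq^2$.

By (13), the inner product of $\tilde h_k$ with each of the first three vectors in (12) is at least $\frac89(3/2)^k$. These vectors have norm at most $C(3/2)^k$. For $j>k$, we have $\langle\tilde h_k,b_k-b_j\rangle\ge(3/2)^j$ and $\|b_k-b_j\|\le C(3/2)^j$. Hence $h_k:=C\tilde h_k$ has the required properties when $C$ is large enough. □

*Proof of Theorem* 3.1(b). Take the vectors of Lemma 3.3. Multiply all the $b_j$ by one number $\varepsilon>0$, chosen so that $\|b_j\|\le1$. The vectors (12) still lie in the interior of the closed convex cone

$$Q_k:=\{u:\langle h_k,u\rangle\ge\|u\|\}.$$

Write $d_j:=b_{j-1}-b_j$. Let $L\ge4$ be a number to be chosen below, and put $t_j:=L^j$ and $\tau:=t_{J+1}$. For $2\le j\le J$, let $\psi_j$ be a $C^\infty$ probability density supported in $[t_j,2t_j]$. Define

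$$b(t):=b_1-\sum_{j=2}^Jd_j\int_0^t\psi_j(r)\,dr,\qquad\gamma(t):=-\int_0^tb(r)\,dr .$$

Thus $b$ moves from $b_{j-1}$ to $b_j$ during $[t_j,2t_j]$ and is constant between these intervals. Let

$$D(t,s):=\gamma(s)-\gamma(t)-(s-t)\gamma'(t)=\int_t^s\big(b(t)-b(r)\big)\,dr .$$

Put $I_2:=[0,t_3]$ and $I_k:=[2t_{k-1},t_{k+1}]$ for $3\le k\le J$. We claim that, for large $L$,

$$b(t)\in Q_k\quad\text{and}\quad D(t,s)\in Q_k\qquad\text{for all }t\in I_k,\ s\in[0,\tau]. \tag{14}$$

Let $t\in I_k$. Then $b(t)=b_k+\theta d_k$ for some $\theta\in[0,1]$, so $b(t)\in Q_k$. For $t<r\le t_{k+1}$, the difference $b(t)-b(r)$ is a nonnegative multiple of $d_k$. For larger $r$, it equals $\theta d_k$ plus a convex combination of the vectors $b_k-b_j$ with $j\ge k$. Hence $D(t,s)\in Q_k$ for $s\ge t$.

For $s<t$, integration by parts gives

$$D(t,s)=\sum_{j=2}^km_jd_j,\qquad m_j:=\int_s^t(r-s)\psi_j(r)\,dr\ge0 .$$

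If $m_j=0$ for all $j\le k-2$, this lies in $Q_k$. Otherwise $s<2t_{k-2}$. In that case $m_{k-1}\ge(L-2)t_{k-2}$, while $m_j\le2t_{k-2}$ for $j\le k-2$. Therefore

$$D(t,s)=m_kd_k+m_{k-1}(d_{k-1}+u),\qquad\|u\|\le\frac{2}{L-2}\sum_j\|d_j\| .$$

Since $d_{k-1}\in\operatorname{int}Q_k$ and there are finitely many $k$, a sufficiently large $L$ gives (14).

Choose a $C^\infty$ mapping $h\colon\mathbf R\to\mathbf R^{n-1}$ as follows. It equals $h_2$ for $t\le2t_2$, equals $h_k$ on $[t_k,2t_k]$, and equals $h_J$ for $t\ge t_J$. For $2\le k<J$, it takes values in the segment $[h_k,h_{k+1}]$ on $[2t_k,t_{k+1}]=I_k\cap I_{k+1}$. By (14), for all $s,t\in[0,\tau]$ the vectors $b(t)$ and $D(t,s)$ belong to the convex cone

$$Q(t):=\{u:\langle h(t),u\rangle\ge\|u\|\}.$$

In $\mathbf R\times\mathbf R^{n-1}$, let $x:=(0,0)$ and $y:=(\tau,0)$, and define

$$\bar S:=\{(t,\gamma(t)):0\le t\le\tau\},\qquad S:=\operatorname{co}(\bar S\cup\{y\}),\qquad f(t,z):=\langle h(t),z-\gamma(t)\rangle .$$

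Fix $t\in[0,\tau]$. The affine mapping $(s,z)\mapsto z-\gamma(t)-(s-t)\gamma'(t)$ sends $(s,\gamma(s))$ to $D(t,s)$, and it sends $y$ to $D(t,0)+\tau b(t)$. It therefore maps $S$ into $Q(t)$. In particular, every $(t,z)\in S$ satisfies

$$f(t,z)\ge\|z-\gamma(t)\|\ge\operatorname{dist}((t,z)\mid\bar S).$$

Since $f=0$ on $\bar S$, inequality (1) holds with $\alpha=1$. On $\bar S$ we have $\nabla f=(\langle h(t),b(t)\rangle,h(t))$. Its norm is at most $C_0q^2$, where $C_0$ depends only on $n$.

It remains to compare the two sides of (10). On the one hand,

$$\langle\nabla f(x),y-x\rangle=\tau\langle h_2,b_1\rangle\le Cq^2\varepsilon\tau .$$

On the other hand, the first coordinate of $b(t)$ is positive, and it equals $\varepsilon(3/2)^J$ for $t\ge\tau/2$. As $\gamma$ is 1-Lipschitz,

$$\sqrt2\operatorname{dist}(y\mid\bar S)\ge\|\gamma(\tau)\|\ge\tfrac12\varepsilon\tau(3/2)^J .$$

The ratio of $\langle\nabla f(x),y-x\rangle$ to $\operatorname{dist}(y\mid\bar S)$ is thus at most $Cq^2(2/3)^{q^{n-1}}$. Taking $q=\lfloor(\kappa/C_0)^{1/2}\rfloor$ gives (H) and (10) for all large $\kappa$. □

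## 4. Some special cases

For two familiar classes of feasible regions, the possible solution sets can be listed explicitly.

### 4.1. Polytopes

On a polytope, the equivalence in [3, Thm. 4.2] holds for all $C^1$ objectives.

THEOREM 4.1. *Let $S$ be a polytope. The solution set $\bar S$ of a $C^1$ function over $S$ is a set of weak sharp minima if and only if $E(x)\subset\bar S$ for all $x\in\bar S$. The sets that arise in this way are exactly the nonempty unions of pairwise disjoint faces of $S$.*

*Proof.* Necessity in both assertions is Corollary 2.4. Suppose that $E(x)\subset\bar S$ for all $x\in\bar S$, and fix such an $x$. Solution sets of linear programs are weak sharp [9], [3, Thm. 3.5]. So there is a $\beta>0$ with $\langle\nabla f(x),y-p\rangle\ge\beta\|y-p\|$ whenever $y\in S$ and $p\in P(y\mid E(x))$. For $y$ near $x$, continuity of $\nabla f$ gives

$$f(y)-f(p)\ge\tfrac\beta2\|y-p\|\ge\tfrac\beta2\operatorname{dist}(y\mid\bar S).$$

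Compactness now yields (1).

Given pairwise disjoint nonempty faces $F_i$, choose affine functions $\ell_i$ that are nonnegative on $S$ and vanish there exactly on $F_i$. The product $f=\prod\ell_i$ has solution set $\bigcup F_i$, and $E(x)=F_i$ for $x\in F_i$. The first assertion therefore applies. □

For a quadratic $f$ with Hessian $Q$, the condition says that $\langle d,Qd\rangle=0$ for all $d\in T(x\mid S)\cap\nabla f(x)^\perp$ and all $x\in\bar S$. On polytopes, this extends [3, Thm. 3.2] to indefinite $Q$.

### 4.2. The spectraplex

THEOREM 4.2. *Let $S$ be the set of real symmetric positive semidefinite $m\times m$ matrices of trace one, where $m\ge2$. Exactly two sets occur as weak sharp minima of $C^1$ functions over $S$: the set $S$ itself, and the set of all its rank-one elements.*

*Proof.* A constant function gives $S$. If $X\in S$ has largest eigenvalue $\lambda_1$, then $1-\|X\|_F^2\ge1-\lambda_1$. Moreover, $X$ lies within Frobenius distance $\sqrt2(1-\lambda_1)$ of a rank-one element of $S$. So $-\|X\|_F^2$ gives the second set.

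Conversely, let (1) hold with $f\in C^1$. We use the classical invariance argument of Nagumo [12]. For an $m\times m$ matrix $A$, let $\Phi_t(X)$ be $e^{tA}Xe^{tA^T}$ divided by its trace. This is the flow of a vector field that is Lipschitz on $S$, say with constant $L$, and it preserves $S$ for all real $t$. For $X\in\bar S$, the function $f(\Phi_t(X))$ is minimized at $t=0$. Hence (1) gives $\operatorname{dist}(\Phi_t(X)\mid\bar S)=o(t)$.

Let $Y\in\bar S$ and $\delta(t):=\operatorname{dist}(\Phi_t(Y)\mid\bar S)$. Comparison with the trajectory through a point of $P(\Phi_t(Y)\mid\bar S)$ gives $\delta(t+s)\le e^{Ls}\delta(t)+o(s)$ as $s\downarrow0$. By Gronwall's inequality, $\delta(t)=0$ for all $t\ge0$.

The matrices $e^A$ generate the group of matrices with positive determinant, which acts transitively on the elements of $S$ of each rank. Being closed, $\bar S$ must consist of all elements of rank at most $r$, for some $r\ge1$. If $r\ge2$, then $f$ is constant on the segments joining a rank-one $X$ to the other rank-one elements. Hence $E(X)=S$, and Corollary 2.4 gives $\bar S=S$. □

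## 5. Finite termination of algorithms

Corollary 2.4 concerns linearization at an exact solution. An algorithm has only iterates $x^k\to\hat x\in\bar S$, and it may try to finish by solving

$$\min\{\langle\nabla f(x^k),y\rangle:y\in S\}. \tag{15}$$

It is stated in [3, Cor. 4.5(b)] that every solution of (15) lies in $\bar S$ for large $k$, whenever $f\in C^1$ and $\bar S$ is a regular set of weak sharp minima. The proof uses the assertion of [3, Thm. 4.1] that $\bigcap_{x\in\bar S}[T(x\mid S)\cap N(x\mid\bar S)]^\circ$ has nonempty interior. That assertion is correct for convex $f$, but the intersection is $\{0\}$ for $f(x)=-x^2$ on $[-1,1]$. Inequality (8) leads to the following replacement.

THEOREM 5.1. *Let $S$ be compact and convex, and let $f\in C^1$ satisfy* (1). *Suppose that $x^k\to\hat x\in\bar S$ and that $y^k$ solves* (15).

(a) *There are numbers $\varepsilon_k\to0$ with $\operatorname{dist}(y^k\mid\bar S)\le\varepsilon_k\|\nabla f(x^k)-\nabla f(\hat x)\|$.*

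(b) *If $S$ is a polytope, or if $\|\nabla f(x)-\nabla f(\hat x)\|<\alpha$ for all $x\in E(\hat x)$, then $y^k\in\bar S$ for all large $k$. In particular, this holds when $E(\hat x)=\{\hat x\}$.*

*Proof.* Write $g:=\nabla f(\hat x)$ and $g^k:=\nabla f(x^k)$, and let $u^k\in P(y^k\mid E(\hat x))$. Every cluster point of $\{y^k\}$ lies in $E(\hat x)$, so $\|y^k-u^k\|\to0$. By (8) and the optimality of $y^k$,

$$c\alpha\operatorname{dist}(y^k\mid\bar S)\le\langle g,y^k-\hat x\rangle=\langle g,y^k-u^k\rangle\le\langle g-g^k,y^k-u^k\rangle .$$

This proves (a).

If $S$ is a polytope, then for large $k$ no vertex outside $E(\hat x)$ solves (15). Hence $y^k\in E(\hat x)\subset\bar S$.

In the other case, let $p^k\in P(y^k\mid\bar S)$. Then $\operatorname{dist}(p^k\mid E(\hat x))\to0$, so $\|\nabla f(p^k)-g^k\|<\alpha$ for large $k$. Lemma 2.1 gives

$$\alpha\|y^k-p^k\|\le\langle\nabla f(p^k),y^k-p^k\rangle\le\langle\nabla f(p^k)-g^k,y^k-p^k\rangle,$$

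which forces $y^k=p^k$. □

The additional hypothesis in (b) cannot be omitted, even when $f$ is $C^\infty$ and $\bar S$ is a smooth arc.

*Example* 5.2. Let $\omega$ be an even convex $C^\infty$ function that vanishes exactly on $[-1,1]$, with $\omega(2)=1$. Let $\theta\colon\mathbf R\to[0,1]$ be $C^\infty$, equal to $0$ for $t\le-1$ and to $1$ for $t\ge1$, with $\theta(0)=\frac13$ and $\theta'(0)>0$. Define

$$S:=\{(t,z_1,z_2):|t|\le2,\ z_1\ge0,\ z_2\ge0,\ \omega(t)\le z_1+z_2\le2\},$$

$$f(t,z):=z_1+z_2-\omega(t)+(1-\theta(t))z_1+\theta(t)z_2 .$$

Put $\gamma(t):=(\omega(t),0)$ for $t\ge0$ and $\gamma(t):=(0,\omega(t))$ for $t\le0$. Then $f(t,\gamma(t))=0$. Checking the ranges $t\le-1$, $|t|\le1$, and $t\ge1$ shows that $f(t,z)\ge\|z-\gamma(t)\|_\infty$ on $S$. Hence the graph $\bar S$ of $\gamma$ over $[-2,2]$ is a set of weak sharp minima. It is a smooth arc and is therefore regular.

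The feasible points $x^k:=(0,1/k,0)$ converge to $0\in\bar S$, and

$$\nabla f(x^k)=\left(-\theta'(0)/k,\ \tfrac53,\ \tfrac43\right).$$

Every solution of (15) has the form $(t,0,\omega(t))$, where $t$ minimizes $-\theta'(0)t/k+\frac43\omega(t)$ over $[-2,2]$. This expression has negative derivative on $[-2,1]$, so $t>1$. Then $f(t,0,\omega(t))=\omega(t)>0$. Thus, for every $k$, no solution of (15) belongs to $\bar S$.

The same example shows that the concave function in Theorem 2.5 cannot always be smooth. Suppose that a concave $C^1$ function $G$ on $\mathbf R^3$ has $\bar S$ as a set of weak sharp minima over $S$. Since $G$ is concave and constant on the segment $[-1,1]\times\{(0,0)\}$, its gradient has a constant value $(0,g_1,g_2)$ there. As $t\downarrow1$,

$$G(t,0,\omega(t))-G(t,\omega(t),0)=(g_2-g_1+o(1))\,\omega(t),$$

while $\operatorname{dist}((t,0,\omega(t))\mid\bar S)\ge\omega(t)$. Hence $g_2>g_1$. Letting $t\uparrow-1$ gives $g_1>g_2$ in the same way, a contradiction.
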